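# The Worst-Case Query Cost of Reward Machine Inference With Hidden Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward machine describes a multi-stage task by an automaton that reads the labels of visited states. Shehab, Aspeel and Ozay showed how to infer the automaton and the labels together from an expert's policy, and proposed active queries as a way around exhaustive search. This paper determines how much any query strategy can save in the worst case. A query returns the maximum entropy policy after a feasible trajectory, and the goal is to reproduce that policy exactly. For MDPs with $n$ states and at most $d\le n$ successors per state, and machines with $k$ nodes, the optimal number of queries is $\min\{d,k\}^{(1+o(1))nk}$ as $d,k\to\infty$. If the machine is known and only a labeling by $m$ propositions is hidden, it is $\min\{m,d^k,k^k\}^{(1+o(1))n}$ as $d,k,m\to\infty$. Exhaustive search therefore has the optimal exponent, including its leading constant. The lower bounds come from a combination lock built on Behrend's sphere construction.

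## 1 Introduction

Reward machines [3] record an agent's progress through a task. A labeling function turns each raw state into a proposition, and an automaton updates its node on reading that proposition. Both parts are hard to design by hand, so one would like to infer them from an expert.

Shehab, Aspeel and Ozay [1] do this without observing rewards, labels or nodes. They prove that trajectories of length $nk^2$ suffice for an MDP with $n$ states and a machine with $k$ nodes. With $d$ successors per state, there can be about $d^{nk^2}$ such trajectories. They therefore select queries that aim to halve the set of candidate machines, and report large savings on grid worlds. If halving always succeeded, $O(nk\log k)$ queries would settle the transition structure. We ask where the truth lies between these extremes.

Earlier work falls into three groups. The first gives methods for inferring a machine from a policy with known labels [2], or for learning the labels of a known machine [4]. The second concerns automata with unrestricted inputs. There, Moore's combination lock [5] forces a number of queries exponential in the number of nodes [6,7], which gives $d^{\,k-O(1)}$ on a fully connected MDP. The third concerns testing an automaton whose inputs are restricted by a known context [9,10]. Treating the context and the automaton as one machine gives upper bounds exponential in $nk$. To our knowledge, no matching lower bound was known for automata that read state labels.

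We prove that the worst-case cost is $\min\{d,k\}^{(1+o(1))nk}$ when $d$ and $k$ are large and queries are feasible trajectories (Theorem 1). For $k\le d$, this matches the number $k^{nk}$ of all transition tables, up to the $o(1)$ in the exponent. With enough propositions, the bound holds even if the entire machine is given and only the labels are hidden. We also find the exponent for a limited number of propositions. Finally, the non-stuttering assumption of [1,2] halves the exponent when $k\le d$ (Theorem 2).

The obstacle is that the machine sees only the state being entered, so its table has just $nk$ entries. A lock with nearly $nk$ steps needs nearly all of them for correct moves, which leaves almost none for rejecting wrong moves. In our lock a wrong move usually survives, but it decreases a geometric potential. This is enough to ensure that no trajectory, however long, opens the lock under two different labelings.

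Several ingredients are borrowed. Lattice points on a sphere come from Behrend [11], and layered graphs with steps in convex position appear in Hesse [12]. Related graphs are combined with sorting networks in streaming lower bounds [13]. Our upper bounds adapt Angluin's algorithm [7], and our rewards use potential shaping [16].

**Notation:** We write $[t]=\{1,\dots,t\}$, $\mathbf 1(\cdot)$ for an indicator, and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. A partial map may be undefined at some arguments. A set of size $K$ has $(K+1)^K$ partial maps to itself.

## 2 Preliminaries

### 2.1 MDP models and labeled reward machines

An *MDP model* $(\mathcal S,\mathcal A,\mathcal P,\mu_0,\gamma)$ consists of finite state and action sets, a transition kernel, an initial distribution and a discount factor. A state $s'$ is a *successor* of $s$ if $\mathcal P(s'|s,a)>0$ for some $a$. The *branching factor* is the largest number of successors of a state. A *trajectory* is a nonempty finite sequence of states that starts in the support of $\mu_0$ and always moves to a successor.

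A *reward machine* has a node set $\mathcal U$, an initial node $u_I$, a set $\mathrm{AP}$ of propositions, a transition function $\delta_{\mathbf u}:\mathcal U\times\mathrm{AP}\to\mathcal U$ and an output function $\delta_{\mathbf r}:\mathcal U\times\mathrm{AP}\to\mathbb R$. Without $\delta_{\mathbf r}$ it is a *machine model*. It is *non-stuttering* if $\delta_{\mathbf u}(u,p)=v$ implies $\delta_{\mathbf u}(v,p)=v$.

A *labeling* is a map $L:\mathcal S\to\mathrm{AP}$. The *table* of a labeled machine is the map $(u,s)\mapsto\delta_{\mathbf u}(u,L(s))$. We write $u_L(\tau)$ for the node reached from $u_I$ by reading the labels of all states of $\tau$.

### 2.2 The optimal product policy

The *product state* of a trajectory $\tau$ with last state $s$ is $(s,u_L(\tau))$. Pairs that arise in this way are *accessible*. Fix any $\gamma\in[0,1)$ and entropy weight $\lambda>0$. On the accessible pairs, the equations

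$$
\begin{aligned}
Q(s,u,a)&=\sum_{s'}\mathcal P(s'|s,a)\Big[\delta_{\mathbf r}(u,L(s'))+\gamma V\big(s',\delta_{\mathbf u}(u,L(s'))\big)\Big],\\
V(s,u)&=\lambda\log\sum_a e^{Q(s,u,a)/\lambda}
\end{aligned}\tag{1}
$$

have a unique solution. The optimal maximum entropy policy is $\pi_{\mathrm{Prod}}(a|s,u)\propto e^{Q(s,u,a)/\lambda}$ [17].

## 3 Problem Statement

### 3.1 History Policy and Queries

The *history policy* assigns to a trajectory $\tau$ with last state $s$ the distribution

$$\pi_{\mathrm h}(\cdot|\tau)=\pi_{\mathrm{Prod}}(\cdot|s,u_L(\tau)).$$

Two labeled machines are *policy-equivalent* if they have the same history policy.

A learner knows the MDP model and $\lambda$. A *query* is a trajectory $\tau$ of any length, and its answer is the exact distribution $\pi_{\mathrm h}(\cdot|\tau)$. As with the prefix tree policy of [2], sequences that the MDP cannot generate are not available.

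The learner may be adaptive and randomized, and its computation is unlimited. For every target, it must output a policy-equivalent labeled machine with probability at least $1/2$.

### 3.2 Formal problem statement

Consider MDP models with at most $n$ states and branching factor at most $d$, and machines with at most $k$ nodes. Throughout, $n\ge d\ge2$ and $k\ge2$.

**(P1)** What is the optimal worst-case number of queries, $\mathsf C_{\mathrm{RM}}(n,d,k)$, when the machine and the labeling are both unknown?

**(P2)** What is the optimal worst-case number, $\mathsf C_{\mathrm{lab}}(n,d,k,m)$, when the learner is given a machine with at most $m$ propositions, including its rewards, and only the labeling is unknown?

Problem (P1) is the setting of [1]. It needs no bound on $|\mathrm{AP}|$, since a labeling uses at most $n$ propositions. We write $\nu=\min\{d,k\}$.

## 4 Methodology

### 4.1 Learning by Exhaustive Search

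A learner can enumerate trajectories, tables or labelings. The first two searches rest on the following version of Angluin's algorithm [7].

**Lemma 1.** *Suppose the learner has a set $\mathcal T$ of trajectories that contains all those of length one and reaches every accessible product state. Then $nk(d+1)|\mathcal T|$ queries determine the history policy.*

*Proof.* Maintain a set $W$ of suffixes, initially containing only the empty one. The *row* of $\tau$ consists of its last state and the values $\pi_{\mathrm h}(\cdot|\tau w)$ for those $w\in W$ that make $\tau w$ a trajectory. It depends only on the product state of $\tau$.

Query the rows of all members of $\mathcal T$ and of their one-step extensions. If $\tau,\tau'\in\mathcal T$ have equal rows but the rows of $\tau s,\tau's$ differ at $w$, add $sw$ to $W$ and repeat. Each addition increases the number of distinct rows, so $|W|\le nk$.

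Every accessible product state is represented in $\mathcal T$. Hence, at termination, the row of any trajectory $\tau s$ is a known function of $s$ and the row of $\tau$. All rows are then known by induction on length. ∎

**Proposition 1 (Exhaustive Search).** *If the target's table is known to be among $F$ candidates, then $(nk)^3\min\{F,d^{nk}\}$ queries suffice. Moreover,*

$$\mathsf C_{\mathrm{RM}}\le (nk)^3\nu^{nk},\qquad \mathsf C_{\mathrm{lab}}\le\min\{m^n,\ (nk)^3\nu^{nk}\}.$$

*Proof.* Name the nodes $1,\dots,k$, with $u_I=1$. In Lemma 1 we may use all trajectories of length at most $nk$, of which there are at most $nd^{nk}$. Alternatively, for each candidate table, we may use one shortest trajectory to each of its accessible product states. This gives at most $nkF$ trajectories. The first claim follows because $d+1\le nk$, and we can always take $F=k^{nk}$.

For the bound $m^n$, repeatedly query a trajectory on which two surviving labelings disagree. Each query eliminates at least one. ∎

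Our main result is that the best of these searches has the optimal exponent.

**Theorem 1 (Optimal Query Cost).** *For every $\varepsilon>0$ there is a constant $C$ such that, whenever $d,k,m\ge C$ and $n\ge d$,*

$$\min\{d,k\}^{(1-\varepsilon)nk}\ \le\ \mathsf C_{\mathrm{RM}}(n,d,k)\ \le\ \min\{d,k\}^{(1+\varepsilon)nk}$$

*and, with $B=\min\{m,d^k,k^k\}$,*

$$B^{(1-\varepsilon)n}\ \le\ \mathsf C_{\mathrm{lab}}(n,d,k,m)\ \le\ B^{(1+\varepsilon)n}.$$

*The lower bounds hold for deterministic MDPs and rewards in $[-1,1]$. They remain valid if a query also returns the policy and the reward at every step of the trajectory.*

### 4.2 Concealing a Labeling

An optimal policy anticipates future rewards, so it might point the learner toward the right trajectory. We first show how to prevent this.

Fix an MDP model with states $z,y$ such that $\mathcal P(y|z,a)$ is not constant in $a$. Fix also a machine model with a node $\top$ and a proposition $\mathsf{goal}$. A trajectory *reveals* $L$ if it has a prefix $\tau$, possibly the whole trajectory, with $u_L(\tau)=\top$.

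**Definition 1.** A family $\mathcal F$ of labelings is **concealed** if:

1. For each $L\in\mathcal F$, every trajectory with $u_L(\tau)=\top$ ends at $z$, and $y$ is the unique successor of $z$ labeled $\mathsf{goal}$.
2. Every member of $\mathcal F$ is revealed by some trajectory, and no trajectory reveals two members.

**Lemma 2.** *For a concealed family $\mathcal F$, there is one output function with values in $[-1,1]$ for which a learner needs at least $|\mathcal F|/2-1$ queries. This holds even if the learner knows the machine and $\mathcal F$, and sees the policy and reward at every step.*

*Proof.* Put

$$V_0=\frac{\lambda\log|\mathcal A|}{1-\gamma},\qquad \eta=\lambda\log\Big(\frac1{|\mathcal A|}\sum_a e^{\mathcal P(y|z,a)/\lambda}\Big)\in[0,1],$$

and define

$$\delta_{\mathbf r}(u,p)=\mathbf 1(u=\top,\ p=\mathsf{goal})-\gamma\eta\,\mathbf 1(\delta_{\mathbf u}(u,p)=\top).$$

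Fix $L\in\mathcal F$ and substitute $V(s,u)=V_0+\eta\mathbf 1(u=\top)$ into the first line of (1). On accessible pairs this gives

$$Q(s,u,a)=\gamma V_0+\mathbf 1(u=\top)\,\mathcal P(y|z,a),$$

and the second line of (1) holds. Thus $\pi_{\mathrm h}(\cdot|\tau)$ is uniform exactly when $u_L(\tau)\ne\top$. By condition 2, the members of $\mathcal F$ have distinct history policies. A trajectory that does not reveal $L$ shows only uniform policies and zero rewards.

Suppose the learner makes at most $t$ queries. Fix its randomness and answer every query with uniform policies and zero rewards. The queries of this run reveal at most $t$ labelings. On every other target the learner follows the same run, and its output is correct for at most one of them. Its success probability on a uniformly random member of $\mathcal F$ is therefore at most $(t+1)/|\mathcal F|$. ∎

### 4.3 Building a Lock

Let $U$ be a set of $K\ge2$ nodes with a distinguished element $u_\circ$. A *setting* $g$ of a directed graph assigns a partial map $g_x:U\to U$ to each vertex $x$. A walk $x_0x_1\cdots x_t$ *carries* $u$ to $u'$ if $g_{x_t}\circ\cdots\circ g_{x_1}(u)$ is defined and equals $u'$. Maps are applied on entering a vertex, so $g_{x_0}$ plays no role.

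**Definition 2.** A **lock** is a directed graph with two vertices $\mathsf{in},\mathsf{out}$ and a family $\Gamma$ of settings. No edge enters $\mathsf{in}$, the only sink is $\mathsf{out}$, and $g_{\mathsf{out}}$ is always the identity. A walk from $\mathsf{in}$ to $\mathsf{out}$ **opens** a setting if it carries $u_\circ$ to $u_\circ$. Every member of $\Gamma$ must be opened by some walk, and no walk may open two members.

We want a lock with $h$ vertices and nearly $K^{Kh}$ settings. One component is a router, which relies on two classical facts.

- **König's theorem** [15]. The edges of a bipartite multigraph of maximum degree at most $K$ can be partitioned into $K$ matchings.
- **Beneš networks** [14, §3.2]. For $N=2^w$, there is a layered directed graph with $2w+1$ layers of $N$ vertices and out-degree at most two, with the following property. Every bijection from the first layer to the last is realized by vertex-disjoint paths.

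**Lemma 3.** *Let $X,X'$ be disjoint nonempty sets of size at most $N=2^w$, where $w\ge1$, and let $c=\lceil\log_2K\rceil$. There is an acyclic graph on $X\cup X'$ and at most $(6w+4c+1)N$ further vertices with the following properties.*

*(a) Out-degrees are at most two, no edge enters $X$, and the sinks are exactly $X'$. The graph is bipartite with $X\cup X'$ on one side.*

*(b) For every partial injection $\phi:X\times U\to X'\times U$ there is a setting $g^\phi$, equal to the identity on $X'$, under which some walk from $x\in X$ to $x'\in X'$ carries $u$ to $u'$ if and only if $\phi(x,u)=(x',u')$.*

*(c) If one walk from $X$ to $X'$ carries $u$ to $u'$ under $g^\phi$ and $v$ to $v'$ under $g^\psi$, then $u=v$ and $u'=v'$.*

*Proof.* Give the elements of $U$ distinct $c$-bit codes. A *reader* has vertices $(i,\beta)\in[c]\times\{0,1\}$ and all edges from layer $i$ to layer $i+1$. In every setting, the map at $(i,\beta)$ is the identity restricted to nodes whose $i$th bit is $\beta$. A node survives a reader only along the path that spells its code.

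Take a Beneš network and subdivide every edge once. Connect each $x\in X$, through a private reader, to its own input of the network. Connect a separate output of the network, through a private reader, to each $x'\in X'$. Delete the vertices from which $X'$ cannot be reached.

The subdivided network has at most $(6w+1)N$ vertices, and the readers have at most $4cN$. The whole graph is layered, with $X$ and $X'$ separated by $2c+4w+2$ steps. This gives (a), and the readers give (c).

For (b), form a bipartite multigraph with one edge $xx'$ for each equation $\phi(x,u)=(x',u')$. Its degrees are at most $K$. Partition its edges into matchings, using the elements of $U$ as colors. Extend each matching to a bijection between the inputs and outputs, and route that bijection on vertex-disjoint paths. Define $g^\phi$ as follows.

- If the edge for $\phi(x,u)=(x',u')$ has color $\kappa$, the input of $x$ sends $u$ to $\kappa$, and the output of $x'$ sends $\kappa$ to $u'$. Maps at inputs and outputs are otherwise undefined.
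- A subdivision vertex has the identity restricted to the colors routed through it.
- All remaining vertices outside the readers have the identity.

Paths of one color are vertex-disjoint, so a walk holding that color survives only by staying on its path. This proves (b). ∎

**Proposition 2 (A Lock With Many Settings).** *Fix an integer $D\ge8$. For all sufficiently large integers $q$, there is a lock with $K=q^{D-3}$ nodes, $h\le q^{D+1}$ vertices, out-degree at most $K$, and*

$$|\Gamma|\ge q^{(D-7)Kh}.$$

*Its graph is bipartite with $\mathsf{in}$ and $\mathsf{out}$ on the same side.*

*Proof.* All asymptotics in this proof are for fixed $D$ and $q\to\infty$.

**Step 1: The graph.** The squared norms of points in $[q]^D$ take at most $Dq^2$ values. For $q\ge D$ we can therefore choose $U\subseteq[q]^D$ of size $K=q^{D-3}$ whose elements share a squared norm $\rho$. These vectors serve both as nodes and as directions of movement. Put

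$$R=2\lceil\log^2q\rceil,\qquad M=R^2q,\qquad Y=\{Rq+1,\dots,M\}^D.$$

For $0\le j\le R$, let the layer $X_j$ be a separate copy of $[M+jq]^D$. For $j<R$, join each $x\in X_j$ to $x+v\in X_{j+1}$ for every $v\in U$. Add the router of Lemma 3 from $X_R\cup\{\mathsf{in}\}$ to $X_0\cup\{\mathsf{out}\}$, taking $N$ to be the least power of two greater than $|X_R|$.

Since $R$ is even, the graph is bipartite as required. We have $N\le2|X_R|$, $w+c=O(\log q)$ and $|X_R|/|Y|=\big(\frac{R+1}{R-1}\big)^D\to1$. Hence

$$h\le\big(R+O(\log q)\big)|X_R|=(1+o(1))R|Y|\le q^{D+1}.\tag{2}$$

**Step 2: The secrets.** A *secret* $\sigma$ assigns a permutation $\sigma_{j,x}$ of $U$ to each $j\in[R]$ and $x\in X_j$. We require $\sigma_{j,x}$ to be the identity for $x\notin Y$, and in all cases

$$\langle x,\sigma_{j,x}(u)\rangle=\langle x,u\rangle\quad\text{for every }u\in U.\tag{3}$$

For $x\in Y$, the inner product with $x$ divides $U$ into at most $Z=DMq=q^{2+o(1)}$ classes, of sizes $K_i$. The multinomial coefficient $K!/\prod_iK_i!$ is at most $Z^K$. So the number of choices for $\sigma_{j,x}$ is

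$$\prod_iK_i!\ \ge\ \frac{K!}{Z^K}\ \ge\ \Big(\frac K{eZ}\Big)^K\ \ge\ q^{(D-6)K}.$$

By (2), there are at least $q^{(D-6)KR|Y|}\ge q^{(D-7)Kh}$ secrets.

**Step 3: The potential.** Fix a secret, and use $\sigma_{j,x}$ as the map at $x\in X_j$ for $j\ge1$. A *position* $(x,u)$ consists of a vertex and the node held after entering it. The *level* of a position in layer $j$ is

$$\ell(x,u)=\langle x,u\rangle-j\rho.$$

This quantity does not depend on the secret. Moving in direction $v$ leads to $(x+v,\sigma_{j+1,x+v}(u))$. By (3), the new level is

$$\langle x+v,u\rangle-(j+1)\rho=\ell(x,u)-\tfrac12\|u-v\|^2.\tag{4}$$

Call the move *correct* if $v=u$. Correct moves preserve the level, and all other moves strictly decrease it.

List the positions in $X_0\times U$ as $b_1,\dots,b_T$ in nondecreasing order of level, using the same list for all secrets. The $t$th *thread* is the sequence of positions obtained from $b_t$ by $R$ correct moves. Call its last position $e_t$.

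A correct move can be undone uniquely. If it ends at $(x,v)$ in layer $j$, it began at $(x-u,u)$, where $u=\sigma_{j,x}^{-1}(v)$. This has two consequences.

First, $e_1,\dots,e_T$ are distinct.

Second, *the threads determine the secret*. Take $j\in[R]$, $x\in Y$ and $v\in U$, and undo $j$ correct moves from $(x,v)$ in layer $j$. Each coordinate decreases by at most $Rq$, so we remain in $[M]^D$. Thus $(x,v)$ lies on a thread, and the preceding position on that thread holds the node $\sigma_{j,x}^{-1}(v)$.

**Step 4: The settings.** Put $e_0=(\mathsf{in},u_\circ)$ and $b_{T+1}=(\mathsf{out},u_\circ)$. Define a partial injection by

$$\phi_\sigma(e_t)=b_{t+1},\qquad 0\le t\le T.$$

The setting $g^\sigma$ uses the permutations of $\sigma$ on layers $1,\dots,R$ and the router setting $g^{\phi_\sigma}$ elsewhere. Let $\Gamma$ consist of these settings. Following the threads in order, with a router crossing before and after each, opens $g^\sigma$.

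**Step 5: No walk opens two settings.** A walk from $\mathsf{in}$ to $\mathsf{out}$ alternates router crossings with *passes* from $X_0$ to $X_R$. It begins and ends with a crossing.

Suppose the walk opens $g^\sigma$. By Lemma 3(b), each pass starts at some $b_t$ and ends at some $e_{t'}$, with $t,t'\in[T]$. The next crossing leads to $b_{t'+1}$. If all moves of the pass are correct, then $t'=t$. Otherwise (4) gives

$$\ell(b_{t'})=\ell(e_{t'})<\ell(b_t),$$

so $t'<t$. The index of the current $b$ therefore increases only after an entirely correct pass, and then by one. It starts at $1$ and ends at $T+1$. Consequently, for each $t\in[T]$, some pass follows the $t$th thread of $\sigma$.

Now suppose the same walk opens $g^{\sigma'}$, and consider that pass. Apply Lemma 3(c) to the crossings before and after it. The pass has the same first and last positions under $\sigma'$ as under $\sigma$. These positions have equal levels, so (4) shows that every move is also correct under $\sigma'$.

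In a correct pass, the nodes held in layers $0,\dots,R-1$ are the differences of consecutive vertices. The last nodes agree as well. Hence $\sigma$ and $\sigma'$ have the same $t$th thread for every $t$, and Step 3 gives $\sigma=\sigma'$. ∎

### 4.4 Proof of Theorem 1

The upper bounds follow from Proposition 1. For the lower bounds, we first assume $m\ge\nu^k$, so that $B=\nu^k$.

Fix $D\ge8$ and take the lock of Proposition 2 with $q=\lfloor\nu^{1/(D+2)}\rfloor$. Put

$$I=\lfloor n/h\rfloor,\qquad J=\lfloor(k-3)/K\rfloor.$$

Both $h$ and $K$ are at most $\nu/q$, and $\nu\le\min\{n,k\}$. Therefore $Ih=(1-o(1))n$ and $JK=(1-o(1))k$, uniformly as $\nu\to\infty$.

**The MDP.** Arrange $I$ copies of the lock in a ring, identifying $\mathsf{out}$ of each copy with $\mathsf{in}$ of the next. Call the identified vertices *junctions*. The initial state $z$ is the junction that begins the first copy. Add a state $y$ and edges $z\to y\to z$.

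There are $I(h-1)+1\le n$ states, each with between $1$ and $d$ successors. Use $d$ deterministic actions, assigning at least one to each outgoing edge. The transition graph is bipartite.

**The machine.** Its nodes are $u_I,\top,\bot$ and the pairs in $[J]\times U$. Its propositions are $\mathsf{lap}$, $\mathsf{goal}$ and all $J$-tuples of partial maps on $U$. This gives at most $k$ nodes and $(K+1)^{JK}+2\le\nu^k\le m$ propositions. The transitions are as follows.

- A tuple $(f_1,\dots,f_J)$ sends $(j,u)$ to $(j,f_j(u))$ whenever $f_j(u)$ is defined.
- The proposition $\mathsf{lap}$ acts by $u_I\mapsto(1,u_\circ)\mapsto\cdots\mapsto(J,u_\circ)\mapsto\top$.
- All other transitions lead to $\bot$.

**The labelings.** Choose a setting $g^{ij}\in\Gamma$ for each $i\in[I]$ and $j\in[J]$. Label each non-junction vertex $x$ of copy $i$ by $(g^{i1}_x,\dots,g^{iJ}_x)$. Label $z$ by $\mathsf{lap}$ and $y$ by $\mathsf{goal}$. At every other junction, use the tuple whose entries are all the identity restricted to $\{u_\circ\}$. Let $\mathcal F$ be the family obtained from all these choices.

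For such a labeling, $u_L(\tau)=\top$ holds exactly when $\tau$ avoids $y$, consists of $J$ complete laps of the ring, and opens $g^{ij}$ on its $j$th traversal of copy $i$ for all $i,j$. Such a trajectory exists, and it ends at $z$. Any trajectory has at most one prefix consisting of $J$ complete laps, and each traversal opens at most one setting. Hence $\mathcal F$ is concealed. Its size is

$$|\mathcal F|=|\Gamma|^{IJ}\ge q^{(D-7)(Ih)(JK)}=\nu^{\left(\frac{D-7}{D+2}-o(1)\right)nk}.$$

Choose $D$ large and then $C$ large. Lemma 2 gives the lower bound on $\mathsf C_{\mathrm{lab}}$ in this case. Withholding the machine cannot help the learner, so the lower bound on $\mathsf C_{\mathrm{RM}}$ follows too.

**Fewer propositions.** Suppose $m<\nu^k$, so that $B=m$. Put $f(t)=\min\{d,t\}^t$, and let $k'<k$ be the largest integer with $f(k')\le m$. Since $m<f(k'+1)\le(k'+1)^{k'+1}$, we have $k'\to\infty$ as $m\to\infty$. Also,

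$$\frac{\log m}{\log f(k')}\le\frac{\log f(k'+1)}{\log f(k')}\le\frac{(k'+1)\log(k'+1)}{k'\log k'}\longrightarrow1.$$

The previous case, applied with $k'$ nodes, gives the lower bound $f(k')^{(1-o(1))n}=m^{(1-o(1))n}$. ∎

### 4.5 Active Extension and Non-Stuttering Machines

The active algorithm of [1] searches for *negative examples*: pairs of trajectories with the same last state and different policies. Testing a pair costs two queries, so Theorem 1 applies to every rule for choosing pairs that identifies the target. The construction also shows where halving fails.

**Observation 1 (No Pair Splits the Family).** *A given pair of trajectories is a negative example for at most two members of $\mathcal F$.* Indeed, one of the two policies must be nonuniform, so one of the trajectories must reveal the labeling.

Both [1] and [2] offer non-stuttering as an optional restriction on the target. When $k\le d$, we can say precisely how much it helps.

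**Theorem 2 (Non-Stuttering Machines).** *For every $\varepsilon>0$ there is a constant $C$ such that, for $n\ge d\ge k\ge C$, the query cost of (P1) restricted to non-stuttering targets lies between $k^{(1/2-\varepsilon)nk}$ and $k^{(1/2+\varepsilon)nk}$.*

*Proof.* For the lower bound, use the construction of Section 4.4 with $\lfloor k/2\rfloor$ nodes. Let $\chi(s)\in\{0,1\}$ be the side of the bipartition containing $s$. Append a bit to every node and proposition, label $s$ by $(L(s),\chi(s))$, and start at $(u_I,1-\chi(z))$. Let rewards ignore the bits, and set

$$\delta'_{\mathbf u}\big((u,\beta),(p,\beta')\big)=\begin{cases}(\delta_{\mathbf u}(u,p),\beta')&\text{if }\beta'\ne\beta,\\(u,\beta)&\text{if }\beta'=\beta.\end{cases}$$

This machine is non-stuttering and has at most $k$ nodes. Sides alternate along every trajectory, so the accessible product MDP and the history policy are unchanged. The lower bound becomes $\lfloor k/2\rfloor^{(1-o(1))n\lfloor k/2\rfloor}=k^{(1/2-o(1))nk}$.

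For the upper bound, consider a shortest trajectory to a product state of the target. Its product states are distinct. For a fixed state $s$, the table entries $(u,s)\mapsto v$ that it uses therefore have distinct values $v$. By non-stuttering, each such $v$ is fixed by $L(s)$. So the entries with $u\ne v$ form disjoint pairs of nodes, and there are at most $k/2$ of them.

Consider all partial tables with at most $k/2$ node-changing entries per state. Each entry is undefined, fixed or changing, so there are at most $(3^kk^{k/2})^n$ such tables. For each one, and each product state it can reach, select a shortest trajectory that uses only its entries. By the previous paragraph, the selected trajectories satisfy the hypothesis of Lemma 1. Hence $(nk)^3(3\sqrt k)^{nk}=k^{(1/2+o(1))nk}$ queries suffice. ∎

## 5 Examples

Theorem 1 requires large parameters. The following two tasks show that hidden labels are also costly with few propositions. Both combine Lemma 2 with an ordinary lock in the style of Moore [5].

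### 5.1 Task 1: `two_lane_corridor`

Take a grid with two rows and columns $0,\dots,2t+2$, so that $n=4t+6$. The successors of a cell are its neighbors and possibly itself, which allows slipping. The robot starts in column $0$. The last column contains a pickup cell $z$ and a drop-off cell $y$, and the probability of moving from $z$ to $y$ depends on the action. In each of the columns $2,4,\dots,2t$, exactly one cell is dangerous. All other cells are free.

The machine has nodes $u_I,\top,\bot$. A free cell leaves $u_I$ unchanged, and the pickup sends both $u_I$ and $\top$ to $\top$. All other transitions lead to $\bot$. This machine is non-stuttering, and the drop-off proposition serves as $\mathsf{goal}$.

A trajectory reveals a labeling exactly when it reaches $z$ before meeting danger or $y$. Its prefix up to the first visit to $z$ crosses every column, and so determines all the dangerous cells. The $2^t$ labelings are therefore concealed.

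Thus three nodes and four propositions already force $2^{(n-10)/4}-1$ queries. If instead the labeling is given and the three-node machine is unknown, there are at most $3^{12}$ tables, and Proposition 1 needs only $O(n^3)$ queries.

### 5.2 Task 2: `repeat_the_code`

Fix $m\ge3$ and $t\ge1$, and use propositions $0,\dots,m-1$. Give the words of length $t$ distinct binary codes of equal length.

The MDP is deterministic and consists of a chain of $I+1$ blocks. Each block begins with a path made of a marker labeled $2$ and $t$ data states. The last data state leads to two test states, labeled $0$ and $1$. Each test state leads to both test states of its block and to the next marker, if there is one. The robot starts at the first marker. The data labels spell $0^t$ in the last block and an arbitrary other word in each earlier block.

The machine expects a marker and then stores the next $t$ labels. If the stored word is $0^t$, it enters $\top$. Otherwise it expects that word's binary code and then starts over. Every violation, and every transition from $\top$, leads to an absorbing node $\bot$. The number of nodes depends only on $m$ and $t$.

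Take $z$ to be the final data state, $y$ its successor labeled $1$, and $\mathsf{goal}=1$. A revealing trajectory must spell the code of every hidden word. Hence the $(m^t-1)^I$ labelings are concealed, on $(I+1)(t+3)$ states.

Now take $t$ large. For every fixed $m\ge3$ and $\varepsilon>0$, one fixed machine forces $m^{(1-\varepsilon)n}$ queries for all large $n$, with branching factor three. This matches the upper bound $m^n$.

## 6 Discussion and conclusion

We determined the leading exponent of the worst-case query cost of reward machine inference with hidden labels, for large branching factor and node count. The $d^{nk^2}$ cost of expanding the history policy to the depth given in [1] can be lowered to roughly $\min\{d,k\}^{nk}$, and no query rule improves that exponent. Stopping once all candidates are policy-equivalent, as suggested in [1], does not escape the bound, since our learner is only asked for policy equivalence.

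These are worst-case results, and they are consistent with the savings observed in [1]. The constants in Theorems 1 and 2 are large. Our rewards cancel the value of reaching $\top$ exactly, and we make no claim about generic rewards or kernels. The restriction to feasible trajectories is also essential to the proof. We have not determined the leading constant in (P1) for a fixed branching factor, as in grid worlds, or for non-stuttering machines with $k>d$.

An efficient general guarantee will need further assumptions on the task or a stronger form of feedback. For example, if the expert supplies a counterexample to each incorrect hypothesis, Angluin's algorithm [8] can be applied to the product. It then learns the history policy with a number of queries polynomial in $nk$ and the counterexample lengths. It would be useful to know which weaker kinds of demonstration have the same effect.

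## References

1. Shehab, M.L., Aspeel, A., Ozay, N.: Active reward machine inference from raw state trajectories. arXiv:2604.07480 (2026)
2. Shehab, M.L., Aspeel, A., Ozay, N.: Learning reward machines from partially observed policies. arXiv:2502.03762 (2025)
3. Toro Icarte, R., Klassen, T.Q., Valenzano, R., McIlraith, S.A.: Using reward machines for high-level task specification and decomposition in reinforcement learning. ICML (2018)
4. Umili, E., Argenziano, F., Capobianco, R.: Neural reward machines. arXiv:2408.08677 (2024)
5. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies. Princeton University Press (1956)
6. Vasilevskii, M.P.: Failure diagnosis of automata. Cybernetics 9 (1973)
7. Angluin, D.: A note on the number of queries needed to identify regular languages. Information and Control 51 (1981)
8. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75 (1987)
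9. Petrenko, A., Yevtushenko, N., von Bochmann, G., Dssouli, R.: Testing in context: framework and test derivation. Computer Communications 19 (1996)
10. Larrauri, A., Bloem, R.: Conformance testing of Mealy machines under input restrictions. arXiv:2206.07441 (2022)
11. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. PNAS 32 (1946)
12. Hesse, W.: Directed graphs requiring large numbers of shortcuts. SODA (2003)
13. Assadi, S., Sundaresan, J.: Hidden permutations to the rescue: multi-pass streaming lower bounds for approximate matchings. FOCS (2023)
14. Leighton, F.T.: Introduction to Parallel Algorithms and Architectures. Morgan Kaufmann (1992)
15. König, D.: Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. Mathematische Annalen 77 (1916)
16. Ng, A.Y., Harada, D., Russell, S.: Policy invariance under reward transformations. ICML (1999)
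17. Geist, M., Scherrer, B., Pietquin, O.: A theory of regularized Markov decision processes. ICML (2019)
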